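# Buried Densities: JEPAs Reveal the Data Score After log log D Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

JEPA-SCORE estimates the data density $p$ at an input from the Jacobian of a trained encoder. We determine how far any such local readout can go. We consider encoders $\mathbb R^D\to\mathbb R^K$, with $2\le K<D$, that globally minimize the small-noise JEPA loss and have exactly Gaussian embeddings. First, the density is not local: an optimal encoder can be identical on two balls whose densities differ by any prescribed factor. Second, the score $\nabla\log p$ is generically local, but the first three derivatives of the encoder leave it completely free. Apart from finitely many pairs $(K,D)$, the number of derivatives needed is $\log_2\log_K D+O(1)$, and we compute it to within one. For each $K$ we compute it exactly outside a set of dimensions $D$ of density zero. The lower bounds rest on a realization theorem: every formal solution of the optimality equation is the Taylor expansion of a global optimum, unique up to an orthogonal map, for some data density.

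| Embedding dimension $K$ | 2 | 3 | 4–7 | 8–32 | 33 | 34 to $D-1$ |
|---|---|---|---|---|---|---|
| Derivatives needed | 8 | 7 | 6 | 5 | 4 or 5 | 4 |

**Table 1.** The order of encoder derivatives that is generically necessary and sufficient to recover $\nabla\log p(x)$, for ImageNet-sized inputs $D=3\cdot224^2$ (Theorem 2). The gradient of JEPA-SCORE uses two.

## 1 Introduction

A Joint-Embedding Predictive Architecture (JEPA) trains an encoder $f$ to agree on perturbed views of an input while keeping its embeddings spread out, for instance by making them Gaussian [2]. Balestriero, Ballas, Rabbat and LeCun [1] argue that such an encoder must learn the data density $p$. They propose to extract $\log p(x)$, up to a constant, as the sum of the log singular values of the Jacobian $J_f(x)$. This JEPA-SCORE has since been used to guide diffusion samplers [3].

Çelik and Göloğlu [4] show experimentally that the score can rank inputs backwards. In one dimension they prove that, with a soft Gaussian penalty, the encoder's slope is at most a constant times $1/p$. For $K<D$ they observe that the embedding law constrains only integrals over level sets. These findings concern Jacobian scores, and leave open whether a better formula exists.

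> *Can any formula read the data density from an optimal encoder near one input?*

We show that none can, even up to normalization and even with exactly Gaussian embeddings. But the invariance term, which [4] identifies as the cause of the failure, imposes $K$ linear equations on the $D$ entries of $\nabla\log p$. Differentiating them gives more equations.

> *How many derivatives of the encoder does it take to recover $\nabla\log p$?*

**Generically it takes at least four, and $\log_2\log_KD+O(1)$ are necessary and sufficient.** Thus two outputs determine the score in 150,528 dimensions through their first eight derivatives, and not through their first seven.

We use the exact Gaussian constraint of Klindt, LeCun and Balestriero [5] with the small-noise loss studied in [4, 6]. Our optimality proof extends the Hermite argument that [5] gives for Gaussian latents. The closest reconstruction result we know is that of Bal and Uhlmann [7], who recover coefficients of an elliptic equation from second derivatives of solutions whose gradients span $\mathbb R^D$. Here there are too few gradients to span, and the equation contains an unknown nonlinear term.

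Our tools are classical. For counting derivatives we use Cartan's derived flag [8] and Hall bases [9]; see [10] for generic growth measured by bracket length, where we need bracket depth. For constructing optima we use Nash's iteration [11], with subsolutions and potentials as in [12] and with laminates [13] as the oscillations.

Section 2.1 derives the optimality equation, Section 2.2 shows that it is the only local constraint, and Section 2.3 counts derivatives.

## 2 What an Optimal JEPA Knows Locally About the Density

Throughout, $2\le K<D$, and $X$ has a continuous positive density $p$ on $\mathbb R^D$.

### 2.1 Preliminaries: Optimality Is a Linear Equation for the Log-Density

**Training assumption.** The two views add independent $\mathcal N(0,\sigma^2I)$ noise to $X$, and the predictor is the identity. We keep the leading term of the invariance loss as $\sigma\to0$:

$$
\text{minimize }\ \mathbb E\|J_f(X)\|_F^2\quad\text{over } f\in H^1_{\rm loc}(\mathbb R^D;\mathbb R^K)\ \text{ with }\ f(X)\sim\mathcal N(0,I_K). \tag{1}
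$$

A point $x$ is *regular* if $p$ and $f$ are smooth near $x$ and $J_f(x)$ has rank $K$.

**Lemma 1.** *Near a regular point of a finite-energy minimizer of (1), there is a smooth function $\lambda$ of $K$ variables such that*

$$
\Delta f+J_f\nabla\log p+(\nabla\lambda)\circ f=0. \tag{2}
$$

*The same holds if the Gaussian constraint is replaced by any constraint or penalty that depends only on the law of $f(X)$.* (Proof in Appendix A.1.)

Move the point to the origin and let $r\ge2$. An *admissible $r$-jet* is a triple of polynomials $(f,u,\lambda)$, of degrees at most $r,r-1,r-1$, such that $u(0)=0$, $J_f(0)$ has rank $K$, and

$$
\Delta f+J_f\nabla u+(\nabla\lambda)\circ f=O(|x|^{r-1}). \tag{3}
$$

We take $\lambda$ modulo constants. By Lemma 1, Taylor expansion at a regular point gives an admissible jet, with $u$ representing $\log p-\log p(0)$.

Equation (3) prescribes the Laplacian of each homogeneous component of $f$ in terms of $u$, $\lambda$ and the lower components. So $u$, $\lambda$ and the harmonic parts of the components of $f$ are free coordinates on admissible jets. *Almost every jet* refers to Lebesgue measure in these coordinates.

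### 2.2 Every Formal Solution Comes From a Global Optimum

One might expect global optimality and exact Gaussianity to impose further relations between $f$ and $p$ at a point. They impose none.

**Theorem 1.** *Let $(f_0,u_0,\lambda_0)$ be any admissible $r$-jet, and let $t_1,t_2>0$. There are a continuous positive density $p$ on $\mathbb R^D$, a $C^1$ encoder $f$, and distinct regular points $x_1,x_2$ such that:*

1. *the minimizers of (1) are exactly the maps $Qf$ with $Q\in O(K)$;*
2. *for $x$ near $0$,*
$$
p(x_i+x)=t_i\,e^{u_0(x)},\qquad f(x_1+x)=f(x_2+x)=f_0(x)+O(|x|^{r+1}).
$$

(Proof in Appendix A.2.)

**The density is not local.** Any score computed from the value and derivatives of $f$ agrees at corresponding points of the two balls, while the density ratio $t_1/t_2$ is arbitrary. This applies to JEPA-SCORE, with or without the radial correction $-|f|^2/2$, and to every higher-order variant.

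The gradient of $\log p$ escapes this example, but low derivatives do not see it.

**Lemma 2.** *Let $r\in\{2,3\}$, and let $(f,u,\lambda)$ be an admissible $r$-jet for which $J_f(0)$ has distinct singular values. Every vector of $\mathbb R^D$ equals $\nabla\tilde u(0)$ for some admissible $r$-jet $(f,\tilde u,\tilde\lambda)$.* (Proof in Appendix A.3.)

By Theorem 1, all these alternatives occur at global optima.

### 2.3 The Score Appears After log log D Derivatives

**The readout.** Given the derivatives of $f$ up to order $r$, solve the linear system (3) for $(u,\lambda)$ and return $\nabla u(0)$. Call the jet *determined* if the answer is unique. Equivalently, for polynomials $w,\psi$ of degree at most $r-1$,

$$
J_f\nabla w+(\nabla\psi)\circ f=O(|x|^{r-1})\quad\Longrightarrow\quad\nabla w(0)=0. \tag{4}
$$

At a determined jet the readout equals $\nabla\log p$, by Lemma 1. At an undetermined jet, Theorem 1 gives two global optima with the same derivatives up to order $r$ and different scores, so no readout is right for both. Let $r^*(K,D)$ be the least $r$ for which almost every admissible $r$-jet is determined, or $\infty$ if there is none.

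**Counting brackets.** Suppose for intuition that $\psi=0$. Then the vector fields $Y_k=\nabla f_k$ annihilate $w$, and so do their Lie brackets. Each extra derivative allows one more round of brackets between all the fields found so far, which roughly squares their number.

We count these fields with *Hall trees* ordered by depth. The trees of depth $0$ are the letters $1<\dots<K$. A tree of depth $j+1$ is a pair $(a,b)$ of trees such that $b$ has depth $j$, $a<b$, and $b'\le a$ if $b=(b',b'')$. The new trees are placed after the old ones, in lexicographic order. Let $n_j$ be the number of trees of depth $j$, and put

$$
d_j=n_0+\dots+n_j,\qquad m=\min\{j:d_j\ge D\}.
$$

Thus $n_1=\binom K2$ and $n_2=\frac{K^3-K}3+3\binom{K+1}4$. For $K=2$ the sequence $n_j$ begins $2,1,2,6,36$.

**Theorem 2.** *We have $\log_2\log_KD\le m<\log_2\log_KD+5$, and the following hold.*

- **(a)** *If $2\le r<\max\{4,m+2\}$, almost every admissible $r$-jet is undetermined. Moreover, every Borel function of $f$ differs from $\nabla u(0)$ at almost every jet.*
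- **(b)** *If $K\ge11$, or if $D$ exceeds an absolute constant, then $r^*\le m+3$.*
- **(c)** *If $D\le n_m-\binom{K+m+1}K$, then $r^*=m+2$. For fixed $K$, this covers all but $O(\sqrt N)$ of the dimensions $D\le N$.*
- **(d)** *If $K\ge11$ and $D\le3\binom{K+1}4$, then $r^*=4$.*

(Proof in Appendix A.4.)

The range in (d) is asymptotically sharp. It is $K^4/8+O(K^3)$, and (a) gives $r^*\ge5$ once $D>d_2=K^4/8+O(K^3)$.

Exceptional jets cannot be avoided. If $X=(Z,Y)$ has independent parts $Z\sim\mathcal N(0,I_K)$ and $Y\sim\mathcal N(0,s^2I)$, then $f(z,y)=z$ is optimal for every $s<1$, by the Gaussian Poincaré inequality.

**Conclusion.** An optimal dimension-reducing JEPA generically retains the local shape of the data density, even along the directions that it discards. Density ratios follow by integrating the readout along paths of determined points, and no pointwise formula can replace that integration. Our results concern the population loss in the small-noise limit, and we claim no numerical stability. The densities of Theorem 1 are only shown to be continuous away from two balls, which have small probability. We leave open the gap of one in the exceptional dimensions, and the upper bound for finitely many pairs with $K\le10$.

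## A Proofs

### A.1 Proof of Lemma 1

Write $Lf=\Delta f+J_f\nabla\log p$. For a test function $\varphi$ on a small ball about the point, define a vector field $v$ by $pv=(\partial_j\varphi)e_i-(\partial_i\varphi)e_j$. The flow of $v$ preserves $p$, so composing $f$ with it preserves the law of $f(X)$. The first variation of the energy must vanish, which gives $\int p\,Lf\cdot J_fv=0$.

As $\varphi,i,j$ are arbitrary, the form $\sum_k(Lf)_k\,df_k$ is closed. Locally it equals $-d\pi$. In a chart $(f,y)$, the function $\pi$ has zero $y$-derivatives. Hence $\pi=\lambda\circ f$, which is (2). ∎

### A.2 Proof of Theorem 1

Let $\gamma$ be the standard Gaussian density in the variable $q=(z,y)\in\mathbb R^K\times\mathbb R^{D-K}$. Expectations in this proof are under $\gamma$. A $C^1$ diffeomorphism $\Phi$ of $\mathbb R^D$ defines

$$
p=(\gamma\circ\Phi)\,|\det J_\Phi|,\qquad f=(\Phi_1,\dots,\Phi_K),
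$$

and then $f(X)$ is exactly Gaussian. If $A\circ\Phi=J_\Phi J_\Phi^\top$, an encoder $g\circ\Phi$ has energy $\mathcal E_A(g)=\mathbb E\sum_k\nabla g_k^\top A\nabla g_k$, and (2) becomes

$$
\sum_l\partial_l(\gamma A_{kl})=-\gamma\,\partial_k\lambda(z)\qquad(k\le K). \tag{5}
$$

Call a positive definite matrix field $A$ *balanced* if it satisfies (5) in distributions. The $yy$ block of $A$ does not enter this condition. Define the *defect* of a pair $(\Phi,A)$ by

$$
R=J_\Phi^\top(A\circ\Phi)^{-1}J_\Phi-I.
$$

We build a balanced pair with small defect, remove the defect, and prove optimality.

For a symmetric matrix field $Z$ and a vector field $n$, we use the Beltrami-type potential

$$
\mathcal D(Z,n)_{ij}=\sum_{k,l}\partial_k\partial_l\big(Z_{ij}n_kn_l+Z_{kl}n_in_j-Z_{il}n_kn_j-Z_{kj}n_in_l\big).
$$

This matrix is symmetric. It is divergence-free because the bracket is antisymmetric in $(i,k)$. So adding $\gamma^{-1}\mathcal D(Z,n)$ to $A$ preserves (5). We also use Hadamard's theorem: a $C^1$ map of $\mathbb R^D$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism.

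Constants $C,\kappa,M$ may depend on the jet and on $t_1,t_2$, but not on the small parameter $\varepsilon$.

**Step 1: local solutions.** By the Cauchy–Kovalevskaya theorem, the equation $\Delta f+J_f\nabla u_0+(\nabla\lambda_0)\circ f=0$ has an analytic solution $f_{\rm loc}$ near $0$ with the Cauchy data of $f_0$ on $\{x_D=0\}$. If the lowest homogeneous part of $f_{\rm loc}-f_0$ had degree at most $r$, it would be harmonic by (3) and divisible by $x_D^2$, hence zero. So $f_{\rm loc}=f_0+O(|x|^{r+1})$.

Put $z_0=f_0(0)$ and choose distinct points $q_1,q_2$ with $z$-component $z_0$. Complete $f_{\rm loc}$ to an orientation-preserving chart $\Phi_i$ with $\Phi_i(0)=q_i$. Reparametrizing its last coordinate by one integration gives $(\gamma\circ\Phi_i)\det J_{\Phi_i}=t_ie^{u_0}$ near $0$. Let $F_i=\Phi_i^{-1}$. Then $A_i=(J_{F_i}^\top J_{F_i})^{-1}$ satisfies (5) near $q_i$, with multiplier $\lambda_0$.

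**Step 2: a global multiplier.** Normalize $\lambda_0(z_0)=|z_0|^2/2$. Let $\zeta$ be a cutoff equal to $1$ on the unit ball and supported in the ball of radius $2$. Set

$$
\mu(z)=\zeta\Big(\frac{z-z_0}\varepsilon\Big)\Big(\lambda_0(z)-\frac{|z|^2}2+c\cdot(z-z_0)\Big),\qquad \lambda(z)=\frac{|z|^2}2+\mu(z)-c\cdot(z-z_0).
$$

Choose $c$ so that $c=\mathbb E\nabla\mu=\mathbb E[z\mu]$. This linear equation has the form $c=O(\varepsilon)+O(\varepsilon)c$, so it has a small solution. Then $\lambda=\lambda_0$ near $z_0$, $|\mu|\le C\varepsilon$, and $|\nabla^2\mu|\le C/\varepsilon$. From now on, balanced refers to this $\lambda$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup on $\mathbb R^K$. As in Stein's method, put

$$
B=\int_0^\infty e^{-t}P_t(\nabla^2\mu)\,dt.
$$

Since $e^{-t}P_t\partial_l=\partial_lP_t$,

$$
\sum_l(\partial_l-z_l)B_{kl}=\int_0^\infty\frac d{dt}P_t\partial_k\mu\,dt=c_k-\partial_k\mu.
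$$

Gaussian integration by parts gives $|P_t\nabla^2\mu|\le C\min\{1/\varepsilon,\ \varepsilon/(1-e^{-2t})\}$, so $|B|\le C\varepsilon\log(1/\varepsilon)$. Place $B$ in the $zz$ block and let $A_\infty=\operatorname{diag}(I_K,2I_{D-K})$. Then $A_\infty+B$ is smooth and balanced.

**Step 3: gluing.** Away from $q_1,q_2$, take $\hat A=A_\infty+B$ and $\hat F(q)=A_\infty^{-1/2}q$. Put $\hat x_i=A_\infty^{-1/2}q_i$. We now modify $\hat A$ and $\hat F$ near each $q_i$, using the centered coordinate $\bar q=q-q_i$.

The first $K$ rows of $T=\gamma(A_i-A_\infty-B)$ are divergence-free near $q_i$. Integrating the divergence of each remaining row along its own coordinate gives a diagonal field $T'$, confined to the $yy$ block, such that $T-T'$ is divergence-free. So is

$$
Z(\bar q)=\int_0^1t^{D-2}(1-t)\,(T-T')(t\bar q)\,dt.
$$

With $E=D+\bar q\cdot\nabla$, the four terms of $\mathcal D$ give

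$$
\mathcal D(Z,\bar q)=\big(E(E+1)+2-2(E+1)\big)Z=E(E-1)Z=T-T'.
$$

Take a smooth logarithmic cutoff $0\le\chi\le1$ that equals $1$ near $q_i$, is supported in $|\bar q|<\eta$, and satisfies $|\bar q||\nabla\chi|+|\bar q|^2|\nabla^2\chi|\le\eta$. Since $SO(D)$ is connected, there is a smooth matrix path $\Lambda(t)$ from $A_\infty^{-1/2}$ to $J_{F_i}(q_i)$ with $(\Lambda^\top\Lambda)^{-1}=(1-t)A_\infty+tA_i(q_i)$. Near $q_i$ set

$$
\hat A=A_\infty+B+\gamma^{-1}\big(\mathcal D(\chi Z,\bar q)+\chi T'\big),\qquad
\hat F=\hat x_i+\Lambda(\chi)\bar q+\chi\,\big(F_i-J_{F_i}(q_i)\bar q\big).
$$

Then $\hat A$ satisfies (5), and $\hat A=A_i$, $\hat F=\hat x_i+F_i$ near $q_i$. Choose $\eta\le\varepsilon$ small enough in terms of $\varepsilon$. Then, uniformly as $\varepsilon\to0$,

$$
\hat A=(1-\chi)A_\infty+\chi A_i(q_i)+o(1),\qquad J_{\hat F}=\Lambda(\chi)+o(1).
$$

So $\hat A$ is balanced and $\hat F$ is a diffeomorphism with $|J_{\hat F}^{\pm1}|\le C$. The defect $\hat R$ of $(\hat F^{-1},\hat A)$ vanishes on disjoint balls $B(\hat x_i,2s)$, for some $0<s\le\varepsilon$. Also $\delta:=\varepsilon+\sup|\hat R|$ tends to $0$ with $\varepsilon$.

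**Step 4: making the defect positive.** Let $\beta$ be smooth and nondecreasing, zero exactly on $[0,1]$, and equal to $1$ on $[2,\infty)$. Put

$$
S(x)=(1-\delta)x+\delta\sum_i\big(1-\beta(|x-\hat x_i|/s)\big)(x-\hat x_i).
$$

This diffeomorphism has $J_S=I+O(\delta)$. It is a translation on each closed ball $\bar B(\hat x_i,s)$. Elsewhere all singular values of $J_S$ are below $1$, and they equal $1-\delta$ wherever $\hat R\ne0$.

Let $x_i=S(\hat x_i)$, let $U$ be the complement of the two closed balls $\bar B(x_i,s)$, and let $\Phi^0=\hat F^{-1}\circ S^{-1}$. The defect $R$ of $(\Phi^0,\hat A)$ satisfies $R\circ S=J_S^{-\top}(I+\hat R)J_S^{-1}-I$. So $R$ is $O(\delta)$, positive definite on $U$, and zero off $U$.

Now replace $\hat A$ by $A^0=\hat A-\big((\operatorname{tr}R)\circ(\Phi^0)^{-1}\big)e_De_D^\top$, which is still balanced. Put $e=J_{\Phi^0}^{-1}e_D$ and $G=I+R$. By the Sherman–Morrison formula, the new defect is

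$$
R_0=R+\frac{(\operatorname{tr}R)\,Gee^\top G}{1-(\operatorname{tr}R)\,e^\top Ge}.
$$

It too is $O(\delta)$, positive definite on $U$, and zero off $U$. Since $|e|$ is bounded above and below, there is $\kappa>0$ with

$$
e^\top R_0e\ge\kappa\operatorname{tr}R_0. \tag{6}
$$

**Step 5: one oscillation.**

*Claim.* Let $(\Phi,A)$ be a balanced pair, smooth over $U$, with defect $R$. Let $\alpha\in C_c^\infty(U)$ and let $\nu$ be a unit vector. Suppose that on $\operatorname{supp}\alpha$,

$$
|R|+\alpha^2\le\tfrac1{10},\qquad |J_\Phi^{\pm1}|\le M,\qquad|\nu\cdot J_\Phi^{-1}e_D|\ge1/M.
$$

Then for large $N$ there is a balanced pair $(\Phi',A')$, smooth over $U$ and changed only over $\operatorname{supp}\alpha$, with

$$
\Phi'=\Phi+O(1/N),\qquad|J_{\Phi'}-J_\Phi|\le C_M|\alpha|+O(1/N),\qquad R'=R-\tfrac12\alpha^2\nu\nu^\top+O(1/N).
$$

The $O(1/N)$ terms may depend on all the data of the claim.

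*Proof.* Work in the variable $q$. Let $\varphi=\nu\cdot\Phi^{-1}$ and $\tilde A^{-1}=A^{-1}-\frac12\alpha^2\nabla\varphi\nabla\varphi^\top$. The pair $(\Phi,\tilde A)$ has defect $R-\frac12\alpha^2\nu\nu^\top$. Define

$$
\tau=(\nabla\varphi^\top\tilde A\nabla\varphi)^{1/2},\quad\xi=\nabla\varphi/\tau,\quad\theta=\tilde A\xi,\quad n=e_D/\xi_D,\quad\omega=\theta-n,
$$

$$
\rho(q,t)=1+\alpha\tau\cos t,\qquad H=(1+\alpha^2\tau^2/2)^{-1}.
$$

Then $\xi\cdot n=1$, $\xi\cdot\omega=0$, $\rho\ge2/3$, and $A=\tilde A-(1-H)\theta\theta^\top$.

Both $\rho$ and $H\rho^2$ have mean $1$ in $t$. Hence there are periodic functions $V,W$ of mean zero with

$$
\partial_tV=v:=(\rho-H\rho^2)\,\omega+(\rho-1)\,n,\qquad\partial_t^2W=H(H\rho^2-1).
$$

They vanish where $\alpha=0$, and $|v|\le C_M|\alpha|$. Evaluate them at $t=N\varphi(q)$ and set

$$
\Psi(q)=q+\frac V{N\tau},\qquad A'=A+\gamma^{-1}\mathcal D\Big(\frac{\gamma W}{N^2\tau^2}\,\omega\omega^\top,\ n\Big)+(\rho^{-2}-H)\,nn^\top.
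$$

The field $A'$ satisfies (5), because $nn^\top$ lies in the $yy$ block. The map $\Psi$ is a diffeomorphism, because $J_\Psi=I+v\xi^\top+O(1/N)$ and $\det(I+v\xi^\top)=\rho$.

With $\theta'=H\rho\,\omega+n/\rho$ we have $(I+v\xi^\top)^{-1}=I+(\theta'-\theta)\xi^\top$. Therefore, up to $O(1/N)$,

$$
J_\Psi^{-1}\tilde AJ_\Psi^{-\top}=\tilde A-\theta\theta^\top+\theta'\theta'^\top=A+H(H\rho^2-1)\,\omega\omega^\top+(\rho^{-2}-H)\,nn^\top=A'.
$$

For the last equality, the leading terms of $\mathcal D$ have both derivatives on the phase, and three of the four vanish because $\xi\cdot\omega=0$. Now $\Phi'=\Psi^{-1}\circ\Phi$ has the stated properties. This proves the claim.

**Step 6: removing the defect.** We construct balanced pairs $(\Phi^j,A^j)$, unchanged off $U$, whose defects satisfy

$$
0.9\cdot4^{-j}R_0\le R_j\le1.1\cdot4^{-j}R_0. \tag{7}
$$

Given stage $j$, put $\Gamma=R_j-4^{-j-1}R_0$. By (6) and (7), $\Gamma$ is positive definite on $U$ and $e^\top\Gamma e\ge\frac\kappa2\operatorname{tr}\Gamma$.

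At any point of $U$, choose an orthonormal basis $(o_i)$ whose members have equal inner products with $\Gamma^{1/2}e$, and put $b_i=\Gamma^{1/2}o_i$. Then

$$
\Gamma=\sum_{i=1}^Db_ib_i^\top,\qquad(b_i\cdot e)^2=\frac{e^\top\Gamma e}D\ge\frac\kappa{2D}|b_i|^2.
$$

Take a smooth locally finite partition $\sum_l\chi_l^2=1$ on $U$, with compact supports of which at most $D+1$ meet at any point. Freeze the $b_i$ at one point of each support, obtaining constant vectors $b_{il}$. Let $\epsilon_j(x)$ be $10^{-2}4^{-j}$ times the least eigenvalue of $R_0(x)$. If the partition is fine enough, then $\sum_{i,l}\chi_l^2b_{il}b_{il}^\top$ is pointwise within $\epsilon_j$ of $\Gamma$, and $(b_{il}\cdot e)^2\ge\frac\kappa{4D}|b_{il}|^2$ on $\operatorname{supp}\chi_l$.

Apply the claim successively with $\alpha=\sqrt2\,\chi_l|b_{il}|$ and $\nu=b_{il}/|b_{il}|$. Choose the frequencies so large that all $O(1/N)$ errors add up to at most $\epsilon_j$ at each point. This gives (7) for $j+1$. Each point is affected at most $D(D+1)$ times, so throughout the stage

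$$
|\Phi-\Phi^j|+|J_\Phi-J_{\Phi^j}|\le C_M\,2^{-j}|R_0|^{1/2}. \tag{8}
$$

The total change over all stages is at most $C_M\sqrt\delta$. Fix $M$ so that the hypotheses of the claim hold for $\Phi^0$ with a factor of two to spare. For small $\delta$ they then hold at every application.

The right side of (8) tends to zero at $\partial U$ and is summable in $j$. So the maps converge locally in $C^1$, both within each stage and as $j\to\infty$, and the limits are diffeomorphisms. The fields $A$, given by $A\circ\Phi=J_\Phi(I+R)^{-1}J_\Phi^\top$, converge locally uniformly, so (5) passes to the limits.

We obtain a balanced pair $(\Phi,A)$ with zero defect and $\Phi(x_i+x)=\Phi_i(x)$ for small $x$. This proves part 2. Moreover $C^{-1}I\le A\le CI$, and as $\varepsilon\to0$ we have $A\to A_\infty$ locally uniformly off $\{q_1,q_2\}$.

**Step 7: global optimality.** Any finite-energy competitor has the form $g\circ\Phi$, where $g\in H^1(\gamma;\mathbb R^K)$ has law $\mathcal N(0,I_K)$. After an orthogonal change of $g$, the matrix $\mathbb E[gz^\top]$ is symmetric with eigenvalues $s_k\in[0,1]$.

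Put $h=g-z$. Let $\|\cdot\|$ be the $L^2(\gamma)$ norm, and let $\Pi$ project each component onto the span of $z_1,\dots,z_K$. Then

$$
\mathbb Eh=0,\qquad\|\Pi h\|^2\le\tfrac12\|h\|^2, \tag{9}
$$

because $\|\Pi h\|^2=\sum_k(1-s_k)^2$ and $\|h\|^2=2\sum_k(1-s_k)$.

The form $\mathcal E_{A_\infty}$ is diagonal in the Hermite basis. Its eigenvalue is $0$ on constants, $1$ on the $z_k$, and at least $2$ on the rest. So (9) implies $\mathcal E_{A_\infty}(h)\ge\frac32\|h\|^2$.

For small $\varepsilon$, every $h$ satisfying (9) has $\mathcal E_A(h)\ge\frac54\|h\|^2$. Otherwise, take counterexamples of norm one along a sequence $\varepsilon\to0$. They are bounded in $H^1(\gamma)$, which embeds compactly in $L^2(\gamma)$. A subsequential limit has norm one and satisfies (9). Lower semicontinuity on compact sets avoiding $q_1,q_2$ gives it energy $\mathcal E_{A_\infty}\le\frac54$, a contradiction.

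Now test (5) against $h$. Since $g$ and $z$ have the same law, $2\mathbb E[z\cdot h]=-\|h\|^2$ and $\mathbb E\mu(g)=\mathbb E\mu(z)$. Hence

$$
\begin{aligned}
\mathcal E_A(g)-\mathcal E_A(z)&=\mathcal E_A(h)+2\,\mathbb E[\nabla\lambda\cdot h]\\
&=\mathcal E_A(h)-\|h\|^2-2\,\mathbb E\big[\mu(z+h)-\mu(z)-\nabla\mu(z)\cdot h\big].
\end{aligned}
$$

The last bracket is bounded in absolute value by

$$
\frac{C\varepsilon|h|^2}{(\varepsilon+|z-z_0|)^2}\le C\sqrt\varepsilon\,|z-z_0|^{-3/2}|h|^2.
$$

For $|z-z_0|\le4\varepsilon$ this is the Hessian bound on $\mu$. For other $z$, the bracket is at most $C\varepsilon$ and vanishes unless $|h|\ge|z-z_0|/2$.

Since $K\ge2$, the weight $|z-z_0|^{-3/2}$ is locally in $L^a(\mathbb R^K)$ for some $a>K/2\ge1$. The Hölder and Sobolev inequalities on the unit ball about $z_0$, applied for each $y$, give $\mathbb E[|z-z_0|^{-3/2}|h|^2]\le C\|h\|_{H^1(\gamma)}^2\le C\mathcal E_A(h)$. Thus

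$$
\mathcal E_A(g)-\mathcal E_A(z)\ge\big(\tfrac15-C\sqrt\varepsilon\big)\mathcal E_A(h).
$$

For small $\varepsilon$ this is positive unless $h=0$, which proves part 1. ∎

### A.3 Proof of Lemma 2

It suffices to solve the equation on the left of (4) with $\nabla w(0)=v$ arbitrary, and then add $(w,\psi)$ to $(u,\lambda)$. Write $J=J_f(0)$ and $G=JJ^\top$. The constant term vanishes if $\nabla\psi(f(0))=-Jv$. This settles $r=2$.

For $r=3$, let $W$ and $\Psi$ be the Hessians of $w$ and $\psi$, and let $N$ have rows $(\nabla^2f_k(0)v)^\top$. The linear term vanishes if $JW=Y$, where $Y=-N-\Psi J$. If $YJ^\top$ is symmetric, a symmetric solution is

$$
W=J^+Y+(J^+Y)^\top-J^+YJ^\top(J^+)^\top,\qquad J^+=J^\top G^{-1}.
$$

Symmetry of $YJ^\top$ means $\Psi G-G\Psi=JN^\top-NJ^\top$. The right side is antisymmetric. In an eigenbasis of $G$, with distinct eigenvalues $g_k$, divide its off-diagonal $(k,l)$ entry by $g_l-g_k$. This gives a symmetric solution $\Psi$. ∎

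### A.4 Proof of Theorem 2

Write $|b|$ for the depth of a Hall tree $b$. Define vector fields $Y_b$, and differential operators $T_b$ acting on $\mathbb R^K$-valued functions, by

$$
Y_k=\nabla f_k,\quad Y_{(a,b)}=[Y_a,Y_b],\qquad T_kg=g_k,\quad T_{(a,b)}=Y_aT_b-Y_bT_a.
$$

By induction,

$$
T_b(J_f\nabla w)=Y_bw. \tag{10}
$$

The same induction shows that $Y_b$ involves derivatives of $f$ of order at most $|b|+1$. Also $T_b$ has order at most $|b|$, and its coefficients involve derivatives of $f$ of order at most $|b|$.

**Step 1: Hall trees span.** *If $a<b$, then $[Y_a,Y_b]$ is an integer combination of fields $Y_c$ with $c>a$ and $|c|\le|b|+1$.*

This is the usual Hall rewriting [9], with depth tracked. Use induction on $|b|$, and for fixed $|b|$ downward induction on $a$. If $(a,b)$ is a Hall tree there is nothing to prove. Otherwise $b=(b',b'')$ with $a<b'<b''$, and

$$
[Y_a,Y_b]=[[Y_a,Y_{b'}],Y_{b''}]+[Y_{b'},[Y_a,Y_{b''}]].
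$$

Expand the inner brackets by the first induction. Each remaining bracket involves two trees larger than $a$ and of depth at most $|b|$, so one of the two inductions applies.

**Step 2: the symbols are independent.** For $\xi\in\mathbb R^D$ put $\ell_a(\xi)=Y_a(0)\cdot\xi$. The part of $T_b$ of order $|b|$ at the origin is $g\mapsto\sigma_b(\partial)\cdot g$, where

$$
\sigma_k=e_k,\qquad\sigma_{(a,b)}=\ell_a\sigma_b-\mathbf 1_{|a|=|b|}\,\ell_b\sigma_a.
$$

*If the forms $\ell_a$ occurring in the symbols of a family of depth-$j$ trees are linearly independent, then so are those symbols.*

To see this, treat the $\ell_a$ as indeterminates. Order monomials lexicographically, with larger trees more significant. A tree of depth $j$ has the form $b=(a_j,(a_{j-1},\dots,(a_1,k)))$ with $a_j\ge\dots\ge a_1$. By induction, the smallest term of $\sigma_b$ is $\ell_{a_j}\cdots\ell_{a_1}e_k$, because every term in the subtracted part of the recursion contains a variable larger than $\ell_{a_j}$. This smallest term determines $b$, which proves independence.

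**Step 3: generic nondegeneracy.** *Let $1\le j\le r-1$. Fix $u$, $\lambda$ and the components of $f$ of degree at most $j$. Let $\mathcal B$ be a family of depth-$j$ trees whose symbols are linearly independent and are polynomials in a common set of fewer than $D$ linear forms. Let $\mathcal C\subset\mathbb R^{\mathcal B}$ and $\mathcal V\subset\mathbb R^D$ be subspaces of equal dimension $n$. Then for almost every choice of the harmonic part $h$ of $f$ in degree $j+1$, the bilinear form*

$$
\beta_h(c,v)=\sum_{b\in\mathcal B}c_b\,Y_b(0)\cdot v
$$

*is nondegenerate on $\mathcal C\times\mathcal V$.*

By (10), $Y_b(0)\cdot v=T_b(\partial_vf)(0)$. The coefficients of $T_b$ at $0$ do not depend on $h$. Hence

$$
\beta_h(c,v)=\beta_0(c,v)+\sigma_c(\partial)\cdot\partial_vh,\qquad\sigma_c=\sum_bc_b\sigma_b.
$$

For a homogeneous polynomial $P$, the operator $P(\partial)$ annihilates all harmonic polynomials of the same degree exactly when $|\xi|^2$ divides $P$. This is the standard orthogonal decomposition of polynomials into harmonics and multiples of $|\xi|^2$.

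The polynomial $|\xi|^2$ is irreducible. It divides neither a nonzero linear form nor a nonzero polynomial that is constant along some direction. So for $c\ne0$ and $v\ne0$, some component of $(v\cdot\xi)\sigma_c$ is not divisible by $|\xi|^2$, and $\beta_h(c,v)$ is a nonconstant affine function of $h$.

Thus for each $v\ne0$ the affine map $h\mapsto\beta_h(\cdot,v)\in\mathcal C^*$ is onto. The pairs $(v,h)$ with $v\in\mathcal V$, $|v|=1$ and $\beta_h(\cdot,v)=0$ therefore form a submanifold of codimension $n$. Its dimension is one less than that of the space of $h$, so its projection to that space is null. This proves the statement.

We deduce that *for almost every jet, and every $j\le r-1$ with $d_j\le D$,*

$$
\text{the vectors }Y_b(0),\ |b|\le j,\text{ are linearly independent.} \tag{11}
$$

For $j=0$ this is the rank condition. For the induction step, let $\mathcal B$ consist of all trees of depth $j$, let $\mathcal C=\mathbb R^{\mathcal B}$, and let $\mathcal V$ be an $n_j$-dimensional space orthogonal to the vectors of smaller depth. Step 2 supplies the hypothesis on symbols, and Fubini's theorem finishes the step.

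**Step 4: the lower bound.** Lemma 2 covers $r\le3$. Now let $r=j+2$ with $j\le m-1$, so that $d_j<D$. Take a jet satisfying (11), and a vector $v\ne0$ orthogonal to all $Y_b(0)$ with $|b|\le j$.

For $s=1,\dots,j+1$ we construct a polynomial $w$ of degree at most $s$, with $w(0)=0$ and $\nabla w(0)=v$, such that

$$
Y_bw=O(|x|^s)\qquad\text{whenever }|b|\le j+1-s.
$$

For $s=1$ take $w=v\cdot x$. Suppose that $w$ has been constructed for some $s\le j$. For $|b|\le j-s$, let $g_b$ be the degree-$s$ part of $Y_bw$, and let $\partial_b$ denote differentiation along the constant vector $Y_b(0)$.

By Step 1, $[Y_a,Y_b]w=O(|x|^s)$ for $|a|,|b|\le j-s$. Its part of degree $s-1$ gives $\partial_ag_b=\partial_bg_a$. The vectors $Y_b(0)$ are independent, so the Poincaré lemma in these directions gives a homogeneous polynomial $P$ of degree $s+1$ with $\partial_bP=g_b$. Replacing $w$ by $w-P$ completes the step.

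At $s=j+1$ we get $J_f\nabla w=O(|x|^{r-1})$ with $\nabla w(0)\ne0$. So the jet is undetermined.

For the last assertion of (a), consider the polynomial map $(f,u,\lambda)\mapsto f$ on admissible jets. Its fibres are affine spaces. Off a null set it has locally constant rank, so it is a projection in suitable local coordinates. On an undetermined fibre, $\nabla u(0)$ is a nonconstant affine function, and takes any given value only on a null subset. Fubini's theorem completes the proof of (a).

**Step 5: a criterion for recovery.** Let $r=j+2$. Suppose that, for almost every jet, $\mathcal B$ is a family as in Step 3, and that

$$
|\mathcal B|\ge D+\binom{K+j+1}K. \tag{12}
$$

If $(w,\psi)$ satisfies the left side of (4), applying $T_b$ at the origin gives

$$
Y_b(0)\cdot\nabla w(0)=-T_b\big((\nabla\psi)\circ f\big)(0),\qquad b\in\mathcal B.
$$

As $\psi$ varies, the right sides fill a subspace of $\mathbb R^{\mathcal B}$ of dimension at most $\binom{K+j+1}K$. This subspace depends only on the components of $f$ of degree at most $j$.

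By (12) we can choose a $D$-dimensional space $\mathcal C$ orthogonal to it. Then $\beta_h(c,\nabla w(0))=0$ for all $c\in\mathcal C$. Step 3 with $\mathcal V=\mathbb R^D$ forces $\nabla w(0)=0$ for almost every $h$. Hence $r^*\le j+2$.

We use two families. Both have symbols involving only the $d_{m-1}<D$ forms $\ell_a$ with $|a|\le m-1$, so (11) and Step 2 apply.

- For $j=m$, take all trees of depth $m$. Together with (a), this proves the first assertion of (c).
- For $j=m+1$, take the trees $(a,(b,c))$ with $a,b,c$ of depth $m-1$, $b<c$ and $b\le a$. With $n=n_{m-1}$ there are $(n^3-n)/3$ of them.

The second family gives $r^*\le m+3$ whenever

$$
\frac{n^3-n}3\ge d_m+\binom{K+m+2}K. \tag{13}
$$

**Step 6: counting.** Any two distinct trees of equal depth form a Hall tree, and every tree of positive depth is a pair of earlier trees. Therefore

$$
n_{j+1}\ge\binom{n_j}2,\qquad d_{j+1}\le K+\binom{d_j}2\le d_j^2.
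$$

In particular $n_{j+1}/3\ge(n_j/3)^2$ once $n_j\ge3$. Start from $n_0=K$ when $K\ge4$, and from $n_3\ge6$ when $K\in\{2,3\}$. This gives $K^{2^j/16}\le d_j\le K^{2^j}$ for all $j$, and hence the stated bounds on $m$.

*Part (b).* Let $K\ge11$. For $m=1$, (13) reduces to $K^2-10K-6\ge0$, which holds. For $m\ge2$ we have

$$
n\ge16,\qquad d_{m-1}\le2n,\qquad\binom{K+m+2}K\le n^2.
$$

The last inequality holds at $m=2$. Each increase of $m$ multiplies its left side by at most $K$ and its right side by at least $K$. So the right side of (13) is at most $5n^2\le(n^3-n)/3$. For each $K\le10$, doubly exponential growth gives the same three inequalities for all large $m$, hence for all large $D$.

*Part (c).* For fixed $K$, the dimensions not covered at depth $m$ lie in an interval ending at $d_m$, of length $d_{m-1}+\binom{K+m+1}K=O(\sqrt{d_m})$. Summing over the intervals that meet $[1,N]$ gives $O(\sqrt N)$.

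*Part (d).* Here $m\le2$. If $m=1$, use (a) and (b). If $m=2$, then $(K^3-K)/3\ge\binom{K+3}3$ gives $n_2\ge D+\binom{K+3}3$, and (c) applies. ∎
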